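# Q-learning with Arbitrary Posteriors: The Price of Scalar Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal, Agrawal and Azati (2025) read Q-learning as Bayesian inference, in which each state–action pair infers its Q-value from a stream of scalar bootstrapped targets. With Gaussian posteriors, their algorithm PSQL has regret $\tilde O(H^2\sqrt{SAT})$, against the minimax rate $H\sqrt{SAT}$. Here $S$ and $A$ count states and actions, $H$ is the horizon, and $T=KH$ for $K$ episodes. We determine how much of this gap better inference from the same targets can close. Over all monotone, consistent indices of the targets, with unlimited memory and computation, the best anytime regret is $\tilde\Theta(\sqrt{\min\{S,H\}}\,H\sqrt{SAT})$. The lower bound extends to posterior sampling with optimistic targets, up to the algorithm's error on one deterministic path. The upper bound comes from a new index that forgets different parts of the target distribution at different speeds. When rewards are deterministic, this index attains the minimax rate without a reference function.

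## 1 Introduction

An agent in an episodic Markov Decision Process (MDP) has to learn the optimal Q-values while it acts. Q-learning does so through one number per step. After playing $a$ in state $s$ at step $h$, it sees a reward $r$ and a next state $s'$, and forms the *target*
$$z=r+\overline V_{h+1}(s'), \tag{1}$$
where $\overline V_{h+1}$ is its current value estimate. The estimate for the *triple* $(h,s,a)$ is computed from that triple's own targets.

Agrawal et al. (2025) treat these targets as the data of an inference problem. A Gaussian likelihood and an entropy regularizer give them a Gaussian posterior whose mean follows the update of Jin et al. (2018). They prove regret $\tilde O(H^2\sqrt{SAT})$, sketch an improvement by $\sqrt H$, and ask for a tighter dependence on $H$.

Their derivation suggests a route. The posterior could use another prior, a non-Gaussian likelihood, or a forgetting rate that reacts to the data. We ask for the best regret that any such choice can give, and obtain three results.

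- **A lower bound for every monotone index.** We allow an arbitrary monotone, consistent function of all past targets. Its regret exceeds the minimax rate by a factor of order $\sqrt{\min\{S,H\}}$ (Theorem 2). No linearity or optimism is assumed.
- **A lower bound for posterior sampling.** The same construction applies to any posterior that keeps its targets optimistic (Theorem 3). For PSQL, both the published rate and the sketched improvement are the best possible (Corollary 1).
- **A matching algorithm.** Band Q-learning attains the lower bound up to logarithms (Theorem 4). Together, the two bounds also identify how the rate depends on reward noise.

## 2 Our setting and main result

There are $S$ states, $A\ge2$ actions and $H\ge2$ steps. At each triple, the pair $(r,s')$ is drawn from a fixed joint law with $r\in[0,1]$. The initial states $s_{k,1}$ form an arbitrary fixed sequence, and
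$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big).$$
The *ideal target* of a triple is $x=r+V^*_{h+1}(s')$. Its mean is $Q_h^*(s,a)$. A *path* is a sequence of states, one per step, in which all actions pay the same fixed reward and lead to the next state. The letters $c,C$ denote positive absolute constants.

For $\rho\in[1/S,1]$, let $\mathcal M_\rho$ be the class of MDPs in which each reward law is supported in an interval of length at most $\rho$. Put
$$D=\min\{\rho S,\,H\}.$$
The class $\mathcal M_1$ contains all MDPs, and $\mathcal M_{1/S}$ contains those with deterministic rewards.

**Theorem 1 (Informal).** *For large $K$, the best anytime regret on $\mathcal M_\rho$ of Q-learning with a monotone, consistent index of its targets is $\tilde\Theta(\sqrt D\,H\sqrt{SAT})$.*

Our lower bounds cover $D\ge48$. For smaller $D$, the stated rate is the usual minimax lower bound (Jin et al., 2018; Domingues et al., 2021).

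### 2.1 Related works

| Algorithm or class | Leading regret | Source |
|---|---|---|
| UCB-Hoeffding | $\tilde O(H^2\sqrt{SAT})$ | Jin et al. (2018) |
| UCB-Bernstein | $\tilde O(H^{3/2}\sqrt{SAT})$ | Jin et al. (2018) |
| Randomized learning rates | $\tilde O(H^2\sqrt{SAT})$ | Tiapkin et al. (2023); Wang et al. (2025) |
| PSQL | $\tilde O(H^2\sqrt{SAT})$ | Agrawal et al. (2025) |
| Reference–advantage | $\tilde O(H\sqrt{SAT})$ | Zhang et al. (2020); Li et al. (2021) |
| All algorithms | $\Omega(H\sqrt{SAT})$ | Jin et al. (2018) |
| **Best monotone index of the targets** | $\tilde\Theta(\sqrt D\,H\sqrt{SAT})$ | this work |

The reference–advantage algorithms give each triple a second number, the reference value of the next state. Chen et al. (2026) use several such snapshots in the generative-model setting. Our lower bounds explain why information beyond (1) helps.

The closest earlier lower bound is due to Li et al. (2024). They show that synchronous, discounted Q-learning with the linear update loses one horizon factor in sample complexity, through overestimation. We treat online regret and arbitrary nonlinear updates, so our argument has to be information-theoretic. Simchowitz and Jamieson (2019) also prove a lower bound for a class of optimistic algorithms, concerning the dependence on gaps.

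We use several known tools: change of measure (Lai and Robbins, 1985), bounding a mean through a band for the distribution function (Anderson, 1969), total variance (Azar et al., 2017), clipping (Simchowitz and Jamieson, 2019), and the moment bound of Khasminskii (1959).

## 3 Algorithm design

### 3.1 From posteriors to rules

A *rule* is a sequence of measurable functions $U_n(z_1,\dots,z_n)$, $n\ge0$. The main example is an upper quantile of a posterior.

**Index Q-learning.** Fix a rule $U^h$ for each step. The rules may depend on $S,A,H,\rho$ and the confidence level, but not on $K$. The index of $(h,s,a)$ is $U^h$ applied to its targets. The algorithm plays the largest index, breaking ties toward the smallest action. In (1) it uses the largest index at the next state, with $\overline V_{H+1}=0$. We call the rules *regular* if they have two properties.

- *Monotonicity.* Each $U^h_n$ is nondecreasing in every argument.
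- *Consistency.* Let $v\in[0,H-h+1]$. If all $z_i\ge v$, then $U_n^h\ge v$ for all $n\ge0$. If also $z_i\to v$, then $U_n^h\to v$.

**Posterior sampling.** For randomized algorithms, which may know $K$, we isolate the property behind the optimism lemma of Agrawal et al. (2025, Lemma 1). Fix $K$ and $\delta$. Call a rule *sound* for a law $\nu$ with mean $\mu$ if
$$\Pr\big(U_n(z_1,\dots,z_n)<\mu\text{ for some }n\le K\big)\le\delta$$
whenever $(x_i,z_i)$ is adapted to a filtration $(\mathcal F_i)$, $x_i$ has law $\nu$ given $\mathcal F_{i-1}$, and $z_i\ge x_i$. A law is *near* a triple if it is the law of $x+\xi$, where $x$ is the ideal target and $\xi$ is any random variable in $[0,1/4]$.

Consider any algorithm that produces a number $\overline V_{k,h}$ on reaching $s_{k,h}$ and forms targets by (1). Attach to each triple a rule that is sound for all laws near it. This rule may depend on the MDP. Let $U_{k,h}(s,a)$ be its value at the start of episode $k$. We call the algorithm *$p$-certified* if such rules can be chosen so that:

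- **(C1)** With probability at least $3/4$, $\overline V_{k,h}\ge\max_aU_{k,h}(s_{k,h},a)$ for all $k\le K$ and $2\le h\le H$.
- **(C2)** The first action maximizes scores $\tilde Q_k(a)$. Given the past, $\max_a\tilde Q_k(a)\ge\max_aU_{k,1}(s_{k,1},a)$ with probability at least $p$.

Actions after the first step are unrestricted.

**PSQL.** The posterior mean $\hat Q$ starts at $H$ and is updated with learning rate $(H+1)/(H+n)$. The posterior variance is $\sigma(n)^2=64H^3\log(T/\delta_0)/(n+1)$, where $\delta_0\le1/20$ is a confidence parameter. Actions maximize one Gaussian sample each. The value $\overline V$ is the largest of $J$ samples at the action $\hat a$ that maximizes $\hat Q+\sigma$. With $\chi=\log(SAT/\delta_0)$, the prescribed $J$ satisfies $J\le C\chi$ and $(1-\Phi(-1))^J\le\delta_0/T$. Hence (C1) and (C2) hold for $U=\hat Q+\sigma$ and $p=\Phi(-1)$.

### 3.2 Algorithm details

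A *window* is a set $I=\{i,\dots,j\}$ of consecutive visits to a triple. Define
$$\hat G_I(t)=\frac1{|I|}\sum_{l\in I}\mathbf 1\{z_l>t\},\qquad \lambda_I=\frac{4\log(32SAHj^4/\delta)}{|I|},$$
$$\psi(g,\lambda)=\max\big\{u\in[0,1]:u\le g+\sqrt{\lambda u(1-u)}+\lambda\big\}.$$

**Algorithm 1 (Band Q-learning).** Run index Q-learning with $U_0^h=H-h+1$ and
$$U_n^h(z_1,\dots,z_n)=\int_0^{H-h+1}\ \min_{I\subseteq[n]}\psi\big(\hat G_I(t),\lambda_I\big)\,dt, \tag{2}$$
where the minimum runs over windows.

The minimum is inside the integral, so each threshold $t$ chooses its own window. The algorithm does not need to know $\rho$.

The rules (2) are regular. They are monotone because $\psi$ is nondecreasing in $g$. If all $z_i\ge v$, the integrand equals $1$ for $t<v$. If $z_i\to v$, the window $[n]$ drives the integrand to $0$ for $t>v$.

## 4 Regret analysis

Write $L=\log(1/\delta)$. The two general lower bounds assume
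$$H\ge128,\qquad D\ge48,\qquad \delta\le(SAH)^{-6},\qquad K\ge DH^3SAL/\rho^2. \tag{3}$$

**Theorem 2.** *Suppose that index Q-learning with regular rules satisfies*
$$\Pr\big(\mathrm{Reg}(K')\le R(K')\text{ for all }K'\big)\ge1-\delta$$
*for every MDP in $\mathcal M_\rho$ and every sequence of initial states. If (3) holds and $R(tK)\le t^{3/4}R(K)$ for all integers $t\ge1$, then*
$$R(K)\ge c\sqrt{DH^3SAKL}.$$

**Theorem 3.** *Under (3), there is an MDP in $\mathcal M_\rho$ with a fixed initial state, whose optimal first action $1$ leads to a path, on which every $p$-certified algorithm satisfies*
$$\mathbb E\,\mathrm{Reg}(K)\ge cp\sqrt{DH^3SAKL}-B,\qquad B=\mathbb E\sum_{k:\,a_{k,1}=1}\big(\tilde Q_k(1)-V_1^*\big)^+.$$

The term $B$ is the algorithm's overestimation of a single deterministic path. It accounts for the fact that any bounded rule becomes sound when a large constant is added. For PSQL, our bound on $B$ grows only logarithmically with $S$.

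**Corollary 1.**

*(a) If $S\ge C\chi^2$ and $K\ge CH^5SA\chi$, then PSQL has $\mathbb E\,\mathrm{Reg}(K)\ge cH^2\sqrt{SAT}$ on some MDP.*

*(b) Assume (3) with $\rho=1$, and let $S\ge CH\chi^3$. Replace $\sigma(n)$ in PSQL by any target-dependent widths $\sigma\in(0,\sigma(n)]$ for which $\hat Q+\sigma$ is sound for all nearby laws. Then $\mathbb E\,\mathrm{Reg}(K)\ge cH^{3/2}\sqrt{SATL}$ on the MDP of Theorem 3.*

**Theorem 4.** *Let $\delta\in(0,1)$ and $\iota=\log(2SAHK/\delta)$. On every MDP in $\mathcal M_\rho$, with probability at least $1-\delta$, Band Q-learning satisfies, for all $K$,*
$$\mathrm{Reg}(K)\le C\iota^2\sqrt{DH^3SAK}+C\iota^4H^8SA/\rho^2.$$

Under (3), this bound meets the growth condition of Theorem 2. Since $\sqrt{DH^3SAK}=\sqrt D\,H\sqrt{SAT}$, the two theorems give Theorem 1.

### 4.1 Challenges and techniques

**A rule cannot quickly detect that its targets have dropped.** Targets fall as the next step learns. Suppose they are spread smoothly over a range $W$. Then $w$ recent targets cannot reveal a drop of order $W/\sqrt w$, and a sound rule must stay high by that amount.

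News has to cross $H$ steps within about $K/(SA)$ visits, so $w\approx K/(HSA)$. Summing over steps and episodes gives regret $W\sqrt{H^3SAK}$.

**Large variance is not enough.** If the targets fall into a few separated clumps, a nonlinear rule can estimate the clump probabilities from old data and the clump locations from recent data. A hard instance therefore needs targets that fill an interval, at most steps of the episode. We obtain $W^2\asymp D$ from a random walk on the values, with reward noise filling the gaps between neighbouring states.

**No MDP does better.** For the upper bound we must show that $S$ states cannot sustain smooth noise wider than about $\sqrt D$. The law of total variance gives only $\sqrt H$. We use a different potential, the mean absolute difference between the Q-values along two independent trajectories.

### 4.2 Proof sketch

Complete proofs are in the appendices.

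**(a) Old targets keep a sound rule high.**

**Lemma 1.** *Let $X\le Y$ be bounded random variables and $\beta\in(0,1/2]$. Let $\mathcal C$ be an event of probability $\kappa\le1/2$. Suppose that, given $\mathcal C$, $X$ is uniform on an interval of length $\ell$ and $Y\ge X+\beta\ell/2$.*

*Let $(X_i,Y_i,\mathcal C_i)_{i\le K}$ be adapted copies, each independent of $\mathcal F_{i-1}$. At most $w$ indices are declared fresh, by $\mathcal F_{i-1}$-measurable decisions. Let $z_i$ be adapted, with $z_i\ge X_i$ at fresh indices and $z_i\ge Y_i$ at the others. If $U$ is sound for the law of every $X'$ with $X\le X'\le Y$, then*
$$\Pr\big(U_n(z_1,\dots,z_n)<\mathbb EX+\kappa\beta\ell/4\text{ for some }n\le K\big)\le\sqrt{\delta e^{w\beta^2}}.$$

**(b) The excess accumulates over the horizon.** Put $v=(H-1)/2$.

**Lemma 2.** *Under (3), there are an MDP in $\mathcal M_\rho$ and a number $\Delta\in[c\sqrt{DH^3SAL/K},1/2]$ with the following properties. At the initial state $s_1$, action $1$ pays $\Delta$ and leads to a path paying $1/2$ per step. All other first actions have value $v$. If the rules are sound for nearby laws and (C1) holds, then with probability at least $1/2$,*
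$$U_{k,1}(s_1,2)\ge v+2\Delta=V_1^*+\Delta\quad\text{for all }k\le K.$$

Theorem 3 follows directly. For Theorem 2 we show that a regret guarantee itself forces both soundness and accuracy on the path.

**(c) The smooth part of the noise is small.** For a triple, let $G(t)=\Pr(x>t)$, and let $\underline r$ be the smallest point in the support of its reward. Define
$$E_h=[0,H]\cap\bigcup_{s'}\big[V^*_{h+1}(s'),\,V^*_{h+1}(s')+2\rho\big],$$
$$\Lambda=\int_{\underline r+E_h}\sqrt{G(1-G)}\,dt,\qquad \Sigma=\int_0^H\sqrt{G(1-G)}\,dt.$$

**Lemma 3.** *Start from any triple and follow any Markov policy. The sums over the triples visited satisfy*
$$\mathbb E\sum_h\Lambda_h\le\bar\Lambda:=5H\sqrt{D\log(1+H)},\qquad \mathbb E\sum_h\Sigma_h^2\le10H^2\log(1+H).$$

**(d) Combining the pieces.** An error of at most $\rho$ in a target moves $\hat G_I$ only inside $\underline r+E_h$. There we analyze (2) with a short window, whose length grows with $\Lambda$. Elsewhere we use all the data. Lemma 3 bounds the cost of both.

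## 5 Conclusion

Inference from scalar targets costs a factor $\sqrt{\min\{\rho S,H\}}$ in regret, up to logarithms. When $S\ge H$ and rewards are noisy, no regular index improves on $H^{3/2}\sqrt{SAT}$. With few states or deterministic rewards, a non-Gaussian index removes the loss.

The results have limits. Theorem 2 concerns guarantees that hold for all $K$ at once, with polynomially small failure probability. Theorem 3 requires optimism, so it does not address the single-sample heuristic PSQL\*. Band Q-learning stores all its targets, and its lower-order term is large. We do not know whether its rate can be attained with $\tilde O(SAH)$ memory by a rule of the same kind.

## A Missing proofs from Section 4: lower bounds

### A.1 Proof of Lemma 1

On $\mathcal C$, let $f=1+\beta$ if $X$ lies in the upper half of the interval and $f=1-\beta$ otherwise. Off $\mathcal C$, let $f=1$. Let $\nu$ be the law of $X$ after reweighting by $f$. Its mean is $\mathbb EX+\kappa\beta\ell/4$.

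The increasing map from the uniform law on the interval to its reweighted version moves each point to the right by at most $\beta\ell/2$. Apply it to $X$ on $\mathcal C$, and leave $X$ unchanged elsewhere. The result $X'$ has law $\nu$ and satisfies $X\le X'\le Y$.

Let $Z=\prod_{i\text{ fresh}}f_i$, and let $\Pr'$ have density $Z$ with respect to $\Pr$. Put $x_i=X_i$ at fresh indices and $x_i=X_i'$ at the others. Under $\Pr'$, each $x_i$ has law $\nu$ given $\mathcal F_{i-1}$, and $z_i\ge x_i$. By soundness, the event $\mathcal E$ in the lemma has $\Pr'(\mathcal E)\le\delta$.

Since $\mathbb E[1/f]=1+\kappa\beta^2/(1-\beta^2)\le e^{\beta^2}$, the running product of $e^{-\beta^2}/f_i$ over fresh indices is a supermartingale. Thus $\mathbb E[1/Z]\le e^{w\beta^2}$. Cauchy–Schwarz gives $\Pr(\mathcal E)^2\le\Pr'(\mathcal E)\,\mathbb E[1/Z]$. ∎

### A.2 The hard MDP

Set
$$M=\lceil1/\rho\rceil,\quad W=\lfloor\sqrt{D/48}\rfloor,\quad q=\frac1{8W^2},\quad m=\lfloor H/2\rfloor,$$
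$$\gamma=2^{-14}W\sqrt{HSAL/K},\qquad \Delta=\gamma H/16.$$
By (3), $W\ge\sqrt D/14$, $MW^2\le S/24$ and $\gamma H\le1/(4M)$. In particular, $\Delta$ lies in the stated range.

**The walk.** Positions are the points $y\in\frac1M\mathbb Z$ with $|y|\le5W^2$. The kernel $P$ resets $y$ to $0$ with probability $q$. Otherwise, if $|y|\le4W^2$, it adds a uniform element of $\frac1M\mathbb Z\cap[-W,W]$, and if $|y|>4W^2$, it stays put. The next position $y'$ has mean $(1-q)y$.

Let $g(y)=(1-y^2/(16W^4))^+$. A step has variance at most $W^2$, so
$$Pg\ge q+(1-q)(g-q/2)\ge(1-q)g+q/2.$$
Iterating gives
$$P^tg\ge\min\{g,1/2\}\qquad(t\ge0). \tag{4}$$

**Rewards and transitions.** Action $1$ at $s_1$ is as in Lemma 2. Every other first action pays $0$ and enters the walk at position $0$. Inside the walk, all actions are identical.

- At steps $2\le h\le m$, the position moves by $P$. The reward is $1/2+qy/4$ plus independent noise, uniform on $[-1/(4M),1/(4M)]$.
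- At steps $h>m$, the position is frozen and the reward is $1/2+y/(4(H-m))$.

All rewards lie in $[0,1]$, and the noise has range at most $\rho$. Backward induction gives $V_h^*(y)=(H-h+1)/2+y/4$ for $2\le h\le m+1$. Entering the walk therefore has value $v$.

**States.** Let $p_h(y)$ be the probability of position $y$ at step $h$, given entry. Represent $y$ by $\lceil Sp_h(y)/2\rceil$ states, one of which is chosen uniformly on arrival. Each state of the walk is then reached with probability at most $2/S$ per episode, whatever the algorithm does. Including the path, each step uses at most $S/2+10MW^2+2\le S$ states.

### A.3 Proof of Lemma 2

Split the episodes into $\lfloor H/128\rfloor$ consecutive blocks, each of length at most $512K/H$. Give block $b$ the *depth* $j=m-32(b-1)$, so that $H/4+1\le j\le m$. Define
$$\phi_h^j=\gamma\sum_{t=0}^{j-h}P^tg,$$
with $\phi_h^j=0$ for $h>j$. Then $0\le\phi_h^j\le\phi_h^{j+32}\le1/(4M)$, and $\phi_h^j=\gamma g+P\phi_{h+1}^j$ for $h\le j$.

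Let $w=2048K/(HSA)$. By the Chernoff bound, a given state of the walk is visited more than $Aw$ times at a given step of a given block with probability at most $e^{-Aw/6}\le\delta$.

**One triple and one block.** Fix a triple in the walk, at step $h$ and position $y$, and a block of depth $j$. With $x$ the ideal target, put
$$X=x+\phi_{h+1}^j(y'),\qquad Y=x+\phi_{h+1}^{j+32}(y').$$
Every variable between $X$ and $Y$ has a law near the triple.

Call the first $\lfloor w\rfloor$ visits in the block fresh. Define *raised targets* by $\max\{z_i,X_i\}$ at fresh visits and $\max\{z_i,Y_i\}$ at all others. Let $\mathcal F_{i-1}$ contain everything before the outcome of the $i$th visit is drawn. If there are fewer than $K$ visits, append independent dummy visits that are not fresh.

We claim that, except with probability $\delta^{1/3}$,
$$\text{the rule applied to the raised targets never falls below }V_h^*(y)+\phi_h^j(y). \tag{5}$$
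If $h>j$ or $g(y)=0$, this level equals $\mathbb EX$, and the claim is soundness for the law of $X$.

Otherwise, suppose $y\ge0$. For $y<0$, use $[y,y+W]$ in place of $[y-W,y]$ below. For each position $y'\in[y-W,y]$ we have $\min\{g(y'),1/2\}\ge g(y)/2$. At these positions (4) gives
$$Y-X=\gamma\sum_{t=j-h}^{j-h+31}P^tg(y')\ge16\gamma g(y).$$
Given $y'$, the variable $X$ is uniform on an interval of radius $1/(4M)$ centred at $x_0+y'/4+\phi^j_{h+1}(y')$, where $x_0$ does not depend on $y'$. This interval contains the cell $x_0+y'/4+[0,1/(4M))$, which has conditional probability $1/2$.

Let $\mathcal C$ be the event that there is no reset, $y'\in[y-W,y]$, and $X$ lies in its cell. The cells tile an interval of length $\ell\ge W/4$, and $X$ is uniform on it given $\mathcal C$. Also
$$\kappa=\Pr(\mathcal C)=\frac{(1-q)(MW+1)}{2(2MW+1)}\in[1/8,1/2].$$
Take $\beta=4\gamma g(y)/(\kappa\ell)\le128\gamma/W$. Then $\beta\le1/2$, $\beta\ell/2\le16\gamma g(y)$ and $w\beta^2\le L/3$. Since $\mathbb EX+\kappa\beta\ell/4=V_h^*(y)+\phi_h^j(y)$, Lemma 1 proves the claim.

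**Induction.** Assume (C1), all the visit bounds, and (5) for all triples and blocks. These fail with total probability at most $1/4+H^2S\delta+H^2SA\delta^{1/3}\le1/3$. We show that every episode $k$ of depth $j$ that enters the walk satisfies
$$\overline V_{k,h}\ge V_h^*(y_{k,h})+\phi_h^j(y_{k,h}). \tag{6}$$
This is trivial at step $H+1$. Suppose it holds at step $h+1$ for all episodes.

Some action is played at most $w$ times at $(h,s_{k,h})$ during the current block. Its targets from this block are fresh and at least $X_i$. Its earlier targets come from depths at least $j+32$, so they are at least $Y_i$. Up to episode $k$, its raised targets thus equal its actual targets. Now (5) and (C1) give (6).

By (4) and (6), every target of action $2$ at $s_1$ is at least $v+\gamma(j-1)/2\ge v+2\Delta$. Apply soundness for the point mass at $v+2\Delta$ to the sequence $\max\{z_i,v+2\Delta\}$. This costs a further probability $\delta$ and proves the lemma. ∎

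The proof used soundness only for point masses in $[0,H-h+1]$ and for laws near triples of the walk at steps $2\le h\le m$.

### A.4 Proof of Theorem 3

By Lemma 2 and (C2), in each episode $\max_a\tilde Q_k(a)\ge V_1^*+\Delta$ with probability at least $p/2$. On that event, either the algorithm enters the walk and loses $\Delta$, or it plays action $1$ with $\tilde Q_k(1)-V_1^*\ge\Delta$. Hence $\mathbb E\,\mathrm{Reg}(K)+B\ge pK\Delta/2$. ∎

### A.5 Proof of Theorem 2

Build the hard MDP for $2K$ episodes, and suppose that $R(K)\le K\Delta/20$. We derive a contradiction.

**Paths.** On any path, the values $\overline V_h$ on successive traversals form a deterministic sequence that converges to $V_h^*$ from above. This follows by backward induction. By consistency, every index is at least $V_h^*$, and the index of each action played infinitely often converges to $V_h^*$. Eventually only such actions are played, and $\overline V_h$ is the index of the action played.

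**The rules are sound.** For point masses this is part of consistency. Let $\nu$, with mean $\mu$, be near a triple of the walk at a step $2\le h\le m$. Its support lies in an interval of length at most $4W^2$ inside $[1,H-h-1]$.

Suppose $U^h$ is not sound for $\nu$. By monotonicity there is $\eta\in(0,1/8)$ such that, for i.i.d. $x_i\sim\nu$,
$$\Pr\big(U_n^h(x_1,\dots,x_n)<\mu-2\eta\text{ for some }n\big)>\delta. \tag{7}$$

Build an MDP from a test state and several paths. The paths pay nothing through step $h$, and their values are multiples of $1/M$. The test state pays nothing and stays put until step $h$. There, action $1$ draws $x\sim\nu$, moves to the path of value $\lfloor M(x-\eta)\rfloor/M$, and pays the rest of $x-\eta$. The other actions do the same with the constant $\mu-2\eta$ in place of $x-\eta$. This MDP lies in $\mathcal M_\rho$ and needs at most $8MW^2\le S$ states.

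Start on each path often enough that its later values $\overline V_{h+1}$ all exceed the true value by at most $\eta$. Then start at the test state forever. The targets of action $1$ are at most $x_i$, while every other index at the test state at step $h$ stays at least $\mu-2\eta$. On the event in (7), action $1$ is played only finitely often, so regret grows linearly. This contradicts $R(tK)\le t^{3/4}R(K)$.

**The rules learn a path quickly.** Consider a first action that pays $u\in[0,1]$ and leads to its own path with reward $1/2$ per step. Let $f_n(u)$ be the smallest of its indices after $0,1,\dots,n$ plays. Then $f_n$ is nondecreasing in $u$, and $f_n(u)\to v+u$. We claim that
$$f_n(u)\le f_{2n}(u+\varepsilon)\qquad\text{if }\varepsilon>R(3n)/n\text{ and }u+\varepsilon\le1. \tag{8}$$
Let actions $1$ and $2$ pay $u$ and $u+\varepsilon$ and lead to separate such paths. Let any other actions pay $0$ and lead to a third. If (8) fails, action $2$ cannot be played more than $2n$ times before action $1$ is played $n$ times. Then $\mathrm{Reg}(3n)\ge n\varepsilon>R(3n)$ surely, which is impossible.

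Apply (8) with $n=2^iK$ and $\varepsilon_i=3\cdot2^{-i/4}\Delta/20$ for $i\ge0$. The growth condition gives $\varepsilon_i>R(3n)/n$, and $\sum_i\varepsilon_i<0.95\Delta$. Therefore
$$f_K(\Delta)\le\lim_i f_{2^iK}(1.95\Delta)<v+2\Delta.$$

**The contradiction.** By Lemma 2, with probability at least $1/2$ the index of action $2$ in the hard MDP stays at least $v+2\Delta$ for $2K$ episodes. Action $1$ is then played at most $K$ times, so $\mathrm{Reg}(2K)\ge K\Delta>R(2K)$. This contradicts the guarantee. Hence $R(K)>K\Delta/20$. ∎

### A.6 Proof of Corollary 1

**Bounding $B$.** Allow any widths $\sigma\le\sigma(n)$, and put $\sigma_0=\sigma(0)$. We adapt the action-mismatch argument of Agrawal et al. (2025, Lemma C.2). Let $\zeta$ be the largest absolute value of the standard normals used for action selection in the whole run. Then $\mathbb E\zeta\le C\sqrt\chi$.

Fix a visit to the path at step $h$, and let $a$ be the action played. Let $\xi$ be the selection normal of $\hat a$, and $\Xi$ the largest of the $J$ normals used for $\overline V$. Then
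$$\overline V\le\hat Q(a)+\zeta\sigma(a)+\sigma(\hat a)(\Xi-\xi)^+.$$
If $\xi\ge2$, then $\hat Q(a)+\zeta\sigma(a)\ge\hat Q(\hat a)+2\sigma(\hat a)\ge\hat Q(a)+\sigma(\hat a)$, so $\sigma(\hat a)\le\zeta\sigma(a)$.

Summed over visits, $\sum\sigma(a)\le2\sigma_0\sqrt{AK}$. Since $\xi$ is independent of the past, $\mathbb E\sum\sigma(\hat a)\le2\sigma_0\sqrt{AK}\,\mathbb E\zeta/\Phi(-2)$. Also $(\Xi-\xi)^+$ has conditional mean at most $C\sqrt\chi$.

After its first update, $\hat Q$ is a convex combination of targets. The total weight of any one target over all later estimates is $1+1/H$ (Jin et al., 2018, Lemma 4.1(c)). So $B_h=\mathbb E\sum(\overline V_{k,h}-V_h^*)^+$, summed over traversals of the path, satisfies
$$B_h\le AH+(1+1/H)B_{h+1}+C\chi\sigma_0\sqrt{AK}.$$
The same inequality bounds $B$ in terms of $B_2$. Thus $B\le C\chi H\sigma_0\sqrt{AK}$.

**Part (b).** The algorithm is $\Phi(-1)$-certified and $D=H$. For $S\ge CH\chi^3$, the term $B$ is at most half the main term in Theorem 3.

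**Part (a).** Replace the walk by $S-1$ states per step, drawn uniformly and paying $1/2$. Let $N=4K/(SA)$ and $\Delta=(H-1)\sigma(N)/2$. The condition on $K$ gives $\sigma(N)\le1/H$.

With probability at least $1/2$, every $\overline V$ is at least $\max_a(\hat Q+\sigma)$, and each of these states is visited at most $AN$ times per step. Each then has an action played at most $N$ times. Backward induction gives $\overline V_{k,h}\ge V_h^*+(H+1-h)\sigma(N)$ at these states, and so $\hat Q_1(s_1,2)\ge v+2\Delta$ throughout.

As in A.4, $\mathbb E\,\mathrm{Reg}(K)+B\ge cK\Delta\ge cH\sigma_0\sqrt{SAK}$. For $S\ge C\chi^2$, the term $B$ is at most half of this. ∎

## B Missing proofs from Section 4: upper bound

### B.1 Proof of Lemma 3

**The bound on $\Lambda$.** In this part, subtract $\underline r$ from each ideal target. Call the result $x_h$, its conditional mean $\mu_h$, and its conditional tail function $G_h$. Then $\Lambda_h=\int_{E_h}\sqrt{G_h(1-G_h)}$, the set $E_h$ has measure at most $2D$, and $x_h\ge\mu_{h+1}$, with $\mu_{H+1}=0$.

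Use primes for an independent copy of the trajectory, and set
$$\Gamma_h=\mathbb E|x_h-x_h'|-\mathbb E|\mu_h-\mu_h'|.$$
The triangle inequality gives $\mathbb E|x_h-x'_h|\le\mathbb E|\mu_{h+1}-\mu'_{h+1}|+2\mathbb E(\mu_h-\mu_{h+1})$. Telescoping yields $\sum_h\Gamma_h\le2H$.

Fix $h$ and condition on the two triples. If $\mu\le\mu'$, then
$$\mathbb E|x-x'|-|\mu-\mu'|=2\mathbb E(x-x')^+=2\int G(1-G')\,dt.$$
Otherwise the left side is nonnegative by Jensen's inequality. Hence
$$\Gamma_h\ge\int_0^HF(t)\,dt,\qquad F(t)=2\,\mathbb E\big[G(t)(1-G'(t))\mathbf 1\{\mu\le\mu'\}\big].$$

Fix $t$. Let $\mathcal A=\{G(t)\le1/2\}$ and $\tau=\Pr(\mathcal A',\,\mu'\ge\mu\mid\mu)$. Then $F(t)\ge\mathbb E[\mathbf 1_{\mathcal A}G(t)\tau]$. List the values of $\mu$ on $\mathcal A$ in decreasing order, with probabilities $p_1,p_2,\dots$. At the $i$th value, $\tau=p_1+\dots+p_i$. Therefore
$$\mathbb E\frac{\mathbf 1_{\mathcal A}}{\tau+1/H}\le\int_0^1\frac{du}{u+1/H}=\log(1+H).$$
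By Cauchy–Schwarz,
$$\mathbb E\big[\mathbf 1_{\mathcal A}\sqrt{G(t)}\big]\le\sqrt{(F(t)+1/H)\log(1+H)}.$$
Exchanging the two trajectories and reversing the order gives the same bound for $\mathbb E[\mathbf 1_{\mathcal A^c}\sqrt{1-G(t)}]$. Integrating over $E_h$ with Cauchy–Schwarz gives
$$\mathbb E\Lambda_h\le2\sqrt{2D(\Gamma_h+1)\log(1+H)}.$$
Finally, $\sum_h\sqrt{\Gamma_h+1}\le\sqrt3\,H$, which proves the first bound.

**The bound on $\Sigma$.** Return to the unshifted target $x$, with mean $Q^*$. Cauchy–Schwarz with weight $1+|t-Q^*|$ gives
$$\Sigma^2\le2\log(1+H)\big(\mathbb E|x-Q^*|+\tfrac12\mathrm{Var}\,x\big)\le2\log(1+H)(1+\mathrm{Var}\,x).$$
The expected sum of the variances is at most
$$\mathbb E\sum_h\big[(r_h+V^*_{h+1})^2-(V_{h+1}^*)^2\big]+\mathbb E\sum_h\big[(V_h^*)^2-(Q_h^*)^2\big]\le4H^2,$$
because $\sum_hr_h\le H$ and $\mathbb E\sum_h(V_h^*-Q_h^*)\le H$. This proves the second bound. ∎

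### B.2 Proof of Theorem 4

Let $V_{k,h}=\max_aU_{k,h}(\cdot,a)$, which is nonincreasing in $k$. For a triple, define
$$d_{k,h}=\mathbb E_{s'}\big[(V_{k,h+1}-V^*_{h+1})^+(s')\big],\qquad b_{k,h}=U_{k,h}(s,a)-\mathbb E_{r,s'}\big[r+V_{k,h+1}(s')\big],$$
$$\theta=\frac1{120\iota}\Big(\frac{\Lambda}{\bar\Lambda}+\frac1H\Big)\le\frac1{60}.$$
In sums over $(k,h)$, these quantities are evaluated at the triple visited. Write $e_{k,h}=(V_{k,h}-V_h^*)^+(s_{k,h})$. Let $\mathbb E_k$ be the expectation given the history before episode $k$.

**The good event.** We assume the event of Lemma C.1. For each $K$, we also apply Lemma C.2 with $l=4\iota$:

- with $\varepsilon=\theta$, to the errors $e_{k,h+1}$ along the visits of each triple, from each starting visit;
- with $\varepsilon=1$, to the three episode sums $\sum_hb^+_{k,h}$, $\sum_h\theta d_{k,h}$ and $\sum_h(\Lambda^2/\theta+\Sigma^2)$.

These are at most $4SAHK$ applications. The total failure probability is at most $\delta/4+\sum_K\delta/(2K^3)\le\delta$. Now fix $K$.

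**Optimism.** Suppose $V_{k,h+1}\ge V^*_{h+1}$ for all $k$. Then the targets at step $h$ satisfy $z_i\ge x_i$. Lemma C.1 gives $\psi(\hat G_I(t),\lambda_I)\ge G(t)$, so the index is at least $\int G=Q_h^*$. By induction, all indices are optimistic.

For a fixed triple, write $e_i=z_i-x_i$ and $O_I(t)=|I|^{-1}\sum_{i\in I}\mathbf 1\{x_i\le t<z_i\}$. With $u=\psi(\hat G_I(t),\lambda_I)$, Lemma C.1 gives
$$u-G\le O_I+\sqrt{\lambda_IG(1-G)}+\sqrt{\lambda_Iu(1-u)}+2\lambda_I. \tag{9}$$
Use $u(1-u)\le G(1-G)+(u-G)$ and $\sqrt{\lambda_I(u-G)}\le\varepsilon(u-G)/2+\lambda_I/(2\varepsilon)$. For $\varepsilon\in(0,1]$ this yields
$$u-G\le(1+\varepsilon)O_I+4\sqrt{\lambda_IG(1-G)}+5\lambda_I/\varepsilon. \tag{10}$$

**Errors above $\rho$ are rare.** Suppose the triple played at $(k,h)$ has $n\ge n_0:=CH^5\iota/\rho^2$ targets. Integrate (9) with $I$ the last $\lceil n/H\rceil$ of them:
$$e_{k,h}\le\frac1{|I|}\sum_{i\in I}e_i+H(\sqrt{\lambda_I}+2\lambda_I)\le\frac1{|I|}\sum_{i\in I}e_i+\frac\rho H.$$
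Visit $i$ lies in at most $i/(H-1)+1$ of these windows, each with weight at most $H/\max\{i,n_0\}$. Its total weight is at most $1+3/H$.

By convexity, $Z_h=\sum_k(e_{k,h}-\rho(H+1-h)/H)^+$ satisfies $Z_h\le SAHn_0+(1+3/H)Z_{h+1}$. Consequently
$$\sum_{k,h}(e_{k,h}-\rho)^+\le C\iota H^8SA/\rho^2. \tag{11}$$

**One triple.** Suppose the triple has $N$ visits, and let $d_1\ge\dots\ge d_N$ be the values of $d_{k,h}$ at them. Then $d_i$ is the conditional mean of $e_i$.

For $1\le n<N$, put $w=\lceil\theta n\rceil$. Inside $\underline r+E_h$, apply (10) with the last $w$ targets and $\varepsilon=\theta$. Outside, apply it with all $n$ targets and $\varepsilon=1$. The part of $[x_i,z_i)$ outside $\underline r+E_h$ has length at most $(e_i-\rho)^+$. Integrating, and using Lemma C.2 on the short window, gives
$$U_n-Q^*\le(1+\theta)^2d_{n-w+1}+\frac2n\sum_{i\le n}(e_i-\rho)^++C\sqrt{\frac\iota n}\Big(\frac\Lambda{\sqrt\theta}+\Sigma\Big)+\frac{CH\iota}{\theta^2n}. \tag{12}$$

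At visit $n+1$ we have $b=U_n-Q^*-d_{n+1}$. The right side of (12) is at least $d_{n+1}$, so subtracting $d_{n+1}$ from it bounds $b^+$. Since $n-w+1=\lfloor(1-\theta)n\rfloor+1$ and $d_i$ is nonincreasing,
$$\sum_nd_{n-w+1}\le\int_0^Nd_{\lceil(1-\theta)t\rceil}\,dt\le\frac1{1-\theta}\sum_id_i.$$
It follows that
$$\sum_n\big[(1+\theta)^2d_{n-w+1}-d_{n+1}\big]\le5\theta\sum_id_i+H.$$
The first visit contributes $b^+\le H$.

**Summing over triples.** We have $\Lambda^2/\theta\le120\iota\bar\Lambda\Lambda$. By Lemma 3, the episode sum of $\Lambda^2/\theta+\Sigma^2$ has conditional mean at most $C\iota^2DH^2$, and it never exceeds $C\iota^2DH^3$. Its total is therefore at most $C\iota^2DH^2(K+H\iota)$.

The sum of $1/n$ over all visits with $n\ge1$ is at most $C\iota SAH$. Cauchy–Schwarz, (11) and (12) now give
$$\sum_{k,h}b^+_{k,h}\le5\sum_{k,h}\theta d_{k,h}+\mathcal R,\qquad \mathcal R=C\iota^2\sqrt{DH^3SAK}+C\iota^4H^8SA/\rho^2. \tag{13}$$

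**Closing the recursion.** Let $\mathcal B=\sum_k\mathbb E_k\sum_hb^+_{k,h}$. Since $\pi_k$ is greedy, $V_{k,h}-V_h^{\pi_k}$ is the expected sum of $b_{k,t}$ over $t\ge h$. By optimism, $\mathrm{Reg}(K)\le\mathcal B$. Since $V^*\ge V^{\pi_k}$, the quantity $d_{k,h}$ is at most the conditional expectation of $\sum_{t>h}b_{k,t}^+$. Hence
$$\mathbb E_k\sum_h\theta d_{k,h}\le\mathbb E_k\Big[\Big(\sum_h\theta\Big)\Big(\sum_tb^+_{k,t}\Big)\Big].$$

Lemma 3 holds from every starting triple. Expanding a power into ordered products and conditioning successively gives $\mathbb E_k(\sum_h\Lambda_h)^j\le j!\,\bar\Lambda^j$. Thus $\mathbb E_k\exp(\sum_h\Lambda_h/(2\bar\Lambda))\le2$. Except with conditional probability $2/K$, we therefore have $\sum_h\Lambda_h\le2\iota\bar\Lambda$, and so $\sum_h\theta\le1/40$. The product above never exceeds $H^3$, which gives
$$\sum_k\mathbb E_k\sum_h\theta d_{k,h}\le\mathcal B/40+2H^3.$$
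Combining this with (13) and Lemma C.2,
$$\mathcal B\le2\sum_{k,h}b^+_{k,h}+CH^2\iota\le\mathcal B/2+2\mathcal R+CH^3\iota.$$
Rearranging proves the theorem. ∎

## C Concentration results

**Lemma C.1.** *With probability at least $1-\delta/4$, for every triple, every window $I$ and every $t$, the ideal targets satisfy*
$$\Big|\frac1{|I|}\sum_{i\in I}\mathbf 1\{x_i>t\}-G(t)\Big|\le\sqrt{\lambda_IG(t)(1-G(t))}+\lambda_I.$$

*Proof.* Draw the ideal targets of each triple in advance. By the quantile transform, $\mathbf 1\{x_i>t\}=\mathbf 1\{\omega_i<G(t)\}$ with $\omega_i$ i.i.d. uniform on $[0,1]$.

Fix a window of length $w$ ending at $j$, and let $l=\log(32SAHj^4/\delta)$. At each level $u\in\{0,1/w,\dots,1\}$, Bernstein's inequality bounds the deviation by $\sqrt{2u(1-u)l/w}+2l/(3w)$, except with probability $2e^{-l}$. By monotonicity, passing to a level between grid points adds at most $(1+\sqrt{2l})/w$. This gives the stated bound.

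There are $j$ windows ending at $j$, each with at most $2j$ grid points. The total failure probability is at most $SAH\sum_j4j^2e^{-l}\le\delta/4$. ∎

**Lemma C.2.** *Let $Y_i\in[0,\bar Y]$ be adapted with conditional means $m_i$, and let $\varepsilon\in(0,1]$ and $l>0$. With probability at least $1-2e^{-l}$, for all $n$, each of $\sum_{i\le n}Y_i$ and $\sum_{i\le n}m_i$ is at most $1+\varepsilon$ times the other, plus $2\bar Yl/\varepsilon$.*

*Proof.* Scale so that $\bar Y=1$. By convexity, the conditional means of $e^{\varepsilon Y_i}$ and $e^{-\varepsilon Y_i}$ are at most $e^{(\varepsilon+\varepsilon^2)m_i}$ and $e^{-(\varepsilon-\varepsilon^2/2)m_i}$. Apply Ville's maximal inequality to the two resulting supermartingales, and use $1/(1-\varepsilon/2)\le1+\varepsilon$. ∎
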